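# Short Proofs of Finite Convergence and Approximation Accuracy for the Mixed-Integer Semidefinite Relaxation of Joint Admission Control and Beamforming

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ni and So tackle the joint admission control and multicast beamforming (JABF) problem by solving a mixed-integer semidefinite relaxation with a second-order cone (SOC) outer approximation algorithm and then applying Gaussian randomization. They state that the algorithm reaches an optimum of the relaxation in finitely many steps, and that the rounded solution is within a factor $8M$ of optimal with probability at least $1/6$, where $M$ is the number of users. We give short, self-contained proofs of both guarantees. For the first, subproblems are solved exactly, the cut is the dual slack matrix, and any feasible point may be used if the initial outer problem is unbounded. The proof rests on one linear inequality and one separating hyperplane. It needs no feasibility cuts, Schur complements, or conic duality theorem. For the second, one estimate per user replaces the usual two-threshold argument and raises the probability from $1/6$ to $7/8$.**

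***Index Terms*—admission control, multicast beamforming, mixed-integer SDP, outer approximation, Gaussian randomization.**

## I. Introduction

A multi-antenna transmitter that sends a common message to many users must decide which users to serve and how to reach them with the least power. This JABF problem combines binary variables with non-convex quadratic constraints. Xu et al. [1] relax both. Ni and So [2] apply semidefinite relaxation (SDR) to the beamformer alone, solve the resulting mixed-integer semidefinite program by an SOC-based outer approximation (SOC-OA) algorithm, and round the solution. Their guarantees are finite convergence [2, Theorem 1] and an approximation ratio of $8M$ [2, Theorem 2]. The proofs are outlined in [2] but not included.

The convergence argument outlined in [2] uses optimality cuts and feasibility cuts. These are justified by Slater's condition, strong duality, Schur complements, and a separation argument. It descends from the method of Duran and Grossmann [3], and the simplest version we know is the conic one of Lubin et al. [4, Section 3]. That version also has two kinds of cuts. It *assumes* strong duality for feasible subproblems and the existence of a dual ray for infeasible ones. Such hypotheses must be verified, since outer approximation can cycle when a constraint qualification fails [5].

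For the approximation ratio, [2] refers to a small-ball lemma of Luo et al. [6]. The simplest argument we know for rank-one channel matrices is that of Zhou et al. [7, Appendix]. The rounded power is a quotient. They bound its numerator by Markov's inequality and its denominator by the exponential distribution, and then balance two thresholds. For JABF, this bounds the probability of exceeding the ratio $\alpha M$ by $2/\sqrt{\alpha}$.

These arguments are already brief, and our simplification lies in needing fewer steps and outside results.

- **Convergence.** We keep the slack identity and the counting argument of [4]. We observe that the inner problem is always feasible, so feasibility cuts and their existence theory can be dropped. Only the linear part of each SOC cut matters, so Schur complements can be dropped as well. Homogeneity then supplies the optimal multiplier directly, with no constraint qualification to check.
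- **Rounding.** We estimate the quotient as a whole. This removes the Markov step and both thresholds, and it improves $2/\sqrt{\alpha}$ to $1/\alpha$.

Like the two theorems of [2], our results concern JABF. We make no claim about general mixed-integer conic programs.

We write $[M]=\{1,\ldots,M\}$ and use $\bullet$ for the inner product. The sets of Hermitian and Hermitian positive semidefinite (PSD) matrices of order $n$ are $\mathbb H^n$ and $\mathbb H^n_+$. The centered circular complex Gaussian law with covariance $\boldsymbol W$ is $\mathcal{CN}(\boldsymbol 0,\boldsymbol W)$.

## II. System Model and Problem Formulation

Let $\boldsymbol h_1,\ldots,\boldsymbol h_M\in\mathbb C^n$ be the channels, scaled so that a beamformer $\boldsymbol w$ serves user $i$ when $|\boldsymbol h_i^H\boldsymbol w|^2\ge1$. At least $Q$ users must be served, where $1\le Q\le M$. With

$$\mathcal B=\Big\{\boldsymbol\beta\in\{0,1\}^M:\ \sum_{i=1}^M\beta_i\ge Q\Big\},$$

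the problem is

$$v^*_{\rm JABF}=\min\big\{\|\boldsymbol w\|^2:\ \boldsymbol w\in\mathbb C^n,\ \boldsymbol\beta\in\mathcal B,\ |\boldsymbol h_i^H\boldsymbol w|^2\ge\beta_i\ \ \forall i\in[M]\big\}.\tag{JABF}$$

Put $\boldsymbol H_i=\boldsymbol h_i\boldsymbol h_i^H$. Replacing $\boldsymbol w\boldsymbol w^H$ by a matrix $\boldsymbol W$ turns the service constraints into

$$\boldsymbol H_i\bullet\boldsymbol W\ge\beta_i\quad\text{for all } i\in[M],\tag{1}$$

and gives the relaxation

$$v^*_{\rm MISDR}=\min\big\{\operatorname{tr}\boldsymbol W:\ \boldsymbol W\in\mathbb H^n_+,\ \boldsymbol\beta\in\mathcal B,\ (1)\text{ holds}\big\}.\tag{MISDR}$$

In particular, $v^*_{\rm MISDR}\le v^*_{\rm JABF}$.

## III. Analysis of the Mixed-Integer SDR Framework

### A. Finite Convergence of the SOC-Based Outer Approximation Algorithm

For a finite set $\mathcal T\subset\mathbb H^n_+$, the *outer problem* $\mathrm{OA}(\mathcal T)$ is

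$$\begin{aligned}v_{\rm OA}(\mathcal T)=\inf_{\boldsymbol W\in\mathbb H^n,\ \boldsymbol w\in\mathbb C^n,\ \boldsymbol\beta\in\mathcal B}\quad&\operatorname{tr}\boldsymbol W\\ \text{s.t.}\quad&(1)\text{ holds},\\ &\boldsymbol Y\bullet\boldsymbol W\ge\boldsymbol w^H\boldsymbol Y\boldsymbol w\quad\forall\,\boldsymbol Y\in\mathcal T.\end{aligned}$$

Setting $\boldsymbol w=\boldsymbol 0$ preserves feasibility and the objective value. Hence $v_{\rm OA}(\mathcal T)$ is the least of the values of finitely many linear programs, and it is attained whenever it is finite.

For fixed $\boldsymbol\beta\in\mathcal B$, the *inner problem* $\mathrm{IA}(\boldsymbol\beta)$ is

$$v_{\rm IA}(\boldsymbol\beta)=\min\big\{\operatorname{tr}\boldsymbol W:\ \boldsymbol W\in\mathbb H^n_+,\ (1)\text{ holds}\big\},$$

and its dual $\mathrm{DIA}(\boldsymbol\beta)$ is

$$\max\big\{\boldsymbol\lambda\bullet\boldsymbol\beta:\ \boldsymbol\lambda\in\mathbb R^M_+,\ \boldsymbol Z(\boldsymbol\lambda)\succeq\boldsymbol 0\big\},\qquad \boldsymbol Z(\boldsymbol\lambda)=\boldsymbol I_n-\sum_{i=1}^M\lambda_i\boldsymbol H_i.$$

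In [2] these problems are written with bordered matrices of order $n+1$. The border changes neither the optimal values nor the feasible $\boldsymbol W$, $\boldsymbol\beta$, and $\boldsymbol\lambda$.

> **Algorithm 1** SOC-OA [2], with tolerance $\epsilon\ge0$
>
> Start with $\phi_U=\infty$, $\phi_L=-\infty$, $\mathcal T=\emptyset$. For $k=1,2,\ldots$, as long as $\phi_U-\phi_L>\epsilon$:
>
> 1. If $\mathrm{OA}(\mathcal T)$ is infeasible, report infeasibility and stop.
> 2. Set $\phi_L\leftarrow v_{\rm OA}(\mathcal T)$. Take $\boldsymbol\beta^k$ from any minimizer of $\mathrm{OA}(\mathcal T)$, or from any feasible point if $\phi_L=-\infty$.
> 3. Take any optimal solutions $\boldsymbol W^k$ of $\mathrm{IA}(\boldsymbol\beta^k)$ and $\boldsymbol\lambda^k$ of $\mathrm{DIA}(\boldsymbol\beta^k)$.
> 4. If $\operatorname{tr}\boldsymbol W^k<\phi_U$, set $\phi_U\leftarrow\operatorname{tr}\boldsymbol W^k$ and $\mathrm{Opt}\leftarrow(\boldsymbol W^k,\boldsymbol\beta^k)$.
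> 5. Add $\boldsymbol Z(\boldsymbol\lambda^k)$ to $\mathcal T$.
>
> Return $\mathrm{Opt}$.

The listing in [2] has an additional branch for infeasible inner problems. Proposition 1 shows that it is never entered. Steps 2 and 5 spell out two choices left implicit in [2], which we discuss after the proof.

The analysis uses the following inequality, which is the computation in [4, Lemma 2]. If $\boldsymbol\lambda\ge\boldsymbol 0$ and $\boldsymbol W\in\mathbb H^n$ satisfies (1) and $\boldsymbol Z(\boldsymbol\lambda)\bullet\boldsymbol W\ge0$, then

$$\operatorname{tr}\boldsymbol W=\boldsymbol Z(\boldsymbol\lambda)\bullet\boldsymbol W+\sum_{i=1}^M\lambda_i\,\boldsymbol H_i\bullet\boldsymbol W\ \ge\ \boldsymbol\lambda\bullet\boldsymbol\beta.\tag{2}$$

To see that Step 3 is well defined, we separate a convex set from an orthant, as in the classical proof of the minimax theorem.

**Proposition 1.** *Let $\boldsymbol\beta\in\mathcal B$, and suppose that (1) holds for some Hermitian matrix. Then $\mathrm{IA}(\boldsymbol\beta)$ and $\mathrm{DIA}(\boldsymbol\beta)$ have optimal solutions and equal optimal values.*

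*Proof.* Let $\mathcal I=\{i:\beta_i=1\}\neq\emptyset$. By (1), $\boldsymbol h_i\ne\boldsymbol 0$ for $i\in\mathcal I$, so $c\boldsymbol I_n$ is feasible for $\mathrm{IA}(\boldsymbol\beta)$ when $c$ is large. The trace has compact sublevel sets on $\mathbb H^n_+$, so the minimum $v$ is attained. Since $\boldsymbol 0$ is infeasible, $v>0$.

The convex set

$$\mathcal K=\{(\boldsymbol H_i\bullet\boldsymbol W)_{i\in\mathcal I}:\ \boldsymbol W\succeq\boldsymbol 0,\ \operatorname{tr}\boldsymbol W=v\}$$

misses $(1,\infty)^{\mathcal I}$, for otherwise a minimizer could be scaled down. Separating the two sets gives $\boldsymbol\lambda\neq\boldsymbol 0$ with $\boldsymbol\lambda\bullet\boldsymbol x\le\boldsymbol\lambda\bullet\boldsymbol y$ for all $\boldsymbol x\in\mathcal K$ and $\boldsymbol y\in(1,\infty)^{\mathcal I}$. Letting $y_i\to\infty$ shows that $\lambda_i\ge0$. Scale $\boldsymbol\lambda$ to have sum $v$ and extend it by zeros outside $\mathcal I$, so that $\boldsymbol\lambda\bullet\boldsymbol\beta=v$.

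Now let $\boldsymbol y\to(1,\ldots,1)$ and take $\boldsymbol W=v\boldsymbol u\boldsymbol u^H$ for any unit vector $\boldsymbol u$. This gives $\sum_i\lambda_i\boldsymbol u^H\boldsymbol H_i\boldsymbol u\le1$, so $\boldsymbol Z(\boldsymbol\lambda)\succeq\boldsymbol 0$. Thus $\boldsymbol\lambda$ is dual feasible with value $v$. By (2), applied to a minimizer of $\mathrm{IA}(\boldsymbol\beta)$, no dual feasible point has a larger value. ∎

**Theorem 1** (Finite Convergence). *Suppose that the subproblems of Algorithm 1 are solved exactly. If (MISDR) is infeasible, the algorithm reports this in its first iteration. Otherwise, it stops within $|\mathcal B|+1$ iterations and returns a feasible solution to (MISDR) of value at most $v^*_{\rm MISDR}+\epsilon$. For $\epsilon=0$, this solution is optimal.*

*Proof.* If $\mathrm{OA}(\emptyset)$ is feasible, then so is (MISDR) by Proposition 1. This proves the first claim.

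Now let (MISDR) be feasible. Each of its feasible points, together with $\boldsymbol w=\boldsymbol 0$, is feasible for every outer problem. Hence the algorithm never stops at Step 1, and $\phi_L\le v^*_{\rm MISDR}\le\phi_U$ throughout. It therefore suffices to prove termination.

Let $k<\ell$. Every feasible point $(\boldsymbol W,\boldsymbol w,\boldsymbol\beta)$ of the $\ell$-th outer problem has $\boldsymbol Z(\boldsymbol\lambda^k)\bullet\boldsymbol W\ge\boldsymbol w^H\boldsymbol Z(\boldsymbol\lambda^k)\boldsymbol w\ge0$. By (2),

$$\operatorname{tr}\boldsymbol W\ge\boldsymbol\lambda^k\bullet\boldsymbol\beta\ge0.$$

So this problem is bounded below, and $\boldsymbol\beta^\ell$ comes from a minimizer. If $\boldsymbol\beta^\ell=\boldsymbol\beta^k$, then at the end of iteration $\ell$,

$$\phi_L\ \ge\ \boldsymbol\lambda^k\bullet\boldsymbol\beta^k\ =\ v_{\rm IA}(\boldsymbol\beta^k)\ \ge\ \phi_U,$$

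and the algorithm stops. Any $|\mathcal B|+1$ iterations contain such a repetition. ∎

*Remark (Steps 2 and 5).* Some convention is needed at each of these steps for the theorem to hold. If $n=2$ and every $\boldsymbol h_i$ equals $(1,0)^T$, the matrices $\operatorname{diag}(1,-t)$ show that $\mathrm{OA}(\emptyset)$ is unbounded. Also, the dual as printed in [2] allows any cut matrix $\boldsymbol 0\preceq\boldsymbol Z\preceq\boldsymbol Z(\boldsymbol\lambda)$. Always choosing $\boldsymbol Z=\boldsymbol 0$ would make the algorithm run forever on this example. We use the slack matrix, as [4] does.

Nothing is lost by this choice. Suppose Step 5 instead adds any PSD matrix with the property described in [2, Proposition 1(a)]: its cut, together with (1) for $\boldsymbol\beta^k$, forces $\operatorname{tr}\boldsymbol W\ge v_{\rm IA}(\boldsymbol\beta^k)$. Fix $c$ such that $c\boldsymbol I_n$ is feasible for $\mathrm{IA}(\boldsymbol\beta^1)$. If $\boldsymbol W$ is feasible in a later outer problem, then $\boldsymbol W+c\boldsymbol I_n$ satisfies the first cut and (1) for $\boldsymbol\beta^1$. Hence $\operatorname{tr}\boldsymbol W\ge v_{\rm IA}(\boldsymbol\beta^1)-cn$. The later outer problems are thus bounded, and a repetition again gives $\phi_L\ge\phi_U$.

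### B. Solution Extraction and Approximation Accuracy

A beamformer is obtained from an optimal solution $(\boldsymbol W^*,\boldsymbol\beta^*)$ to (MISDR) as follows.

> **Algorithm 2** Gaussian randomization [2]
>
> 1. Let $\mathcal I=\{i:\beta_i^*=1\}$ and draw $\boldsymbol\xi\sim\mathcal{CN}(\boldsymbol 0,\boldsymbol W^*)$.
> 2. Return $(\hat{\boldsymbol w},\boldsymbol\beta^*)$, where $\hat{\boldsymbol w}=\boldsymbol\xi/\min_{i\in\mathcal I}|\boldsymbol h_i^H\boldsymbol\xi|$.

**Theorem 2** (Approximation Accuracy). *Let $(\boldsymbol W^*,\boldsymbol\beta^*)$ be optimal for (MISDR), let $m=|\mathcal I|\le M$, and let $\alpha>1$. The output of Algorithm 2 is almost surely feasible for (JABF), and*

$$\Pr\big(\|\hat{\boldsymbol w}\|^2>\alpha m\,v^*_{\rm JABF}\big)\le\frac1\alpha.$$

*In particular, $\|\hat{\boldsymbol w}\|^2\le8M\,v^*_{\rm JABF}$ with probability at least $7/8$.*

The idea is that a user makes the power too large exactly when a certain Hermitian form is negative. This form has one positive eigenvalue, and its trace controls all the others.

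*Proof.* Put $v=\operatorname{tr}\boldsymbol W^*>0$ and $s=\alpha mv$. Write $\boldsymbol\xi=(\boldsymbol W^*)^{1/2}\boldsymbol z$ with $\boldsymbol z\sim\mathcal{CN}(\boldsymbol 0,\boldsymbol I_n)$. Fix $i\in\mathcal I$ and set

$$\boldsymbol b=(\boldsymbol W^*)^{1/2}\boldsymbol h_i,\qquad\boldsymbol A=s\,\boldsymbol b\boldsymbol b^H-\boldsymbol W^*.$$

By (1), $\|\boldsymbol b\|^2\ge1$. So $\boldsymbol h_i^H\boldsymbol\xi=\boldsymbol b^H\boldsymbol z\ne0$ almost surely, which gives feasibility.

Since $\boldsymbol A\preceq s\,\boldsymbol b\boldsymbol b^H$ and $\operatorname{tr}\boldsymbol A=s\|\boldsymbol b\|^2-v>0$, the eigenvalues of $\boldsymbol A$ satisfy $0<\mu_1\le s\|\boldsymbol b\|^2$ and $\mu_2,\ldots,\mu_n\le0$. In an orthonormal eigenbasis,

$$s|\boldsymbol h_i^H\boldsymbol\xi|^2-\|\boldsymbol\xi\|^2=\boldsymbol z^H\boldsymbol A\boldsymbol z=\sum_{j=1}^n\mu_jE_j,$$

where the $E_j$ are independent exponential variables of mean one. Condition on $E_2,\ldots,E_n$ and use $\Pr(E_1<x)\le x$ for $x\ge0$. This gives

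$$\Pr\big(\|\boldsymbol\xi\|^2>s|\boldsymbol h_i^H\boldsymbol\xi|^2\big)\le\sum_{j\ge2}\frac{|\mu_j|}{\mu_1}=1-\frac{\operatorname{tr}\boldsymbol A}{\mu_1}\le\frac{v}{s\|\boldsymbol b\|^2}\le\frac1{\alpha m}.\tag{3}$$

Summing over $i\in\mathcal I$ yields $\Pr(\|\hat{\boldsymbol w}\|^2>\alpha mv)\le1/\alpha$. Finally, $v\le v^*_{\rm JABF}$. ∎

Turning a ratio of Gaussian quadratic forms into an indefinite form is a standard device [8], and related estimates occur in SDR analyses [9], [10]. The first inequality in (3) is a weak form of the Rayleigh outage bound of Kandukuri and Boyd [11]. What we add is to apply it directly to the rounded power and to evaluate it through the trace.

## IV. An Exactly Solvable Example

We close by testing Theorem 2 on an instance where the probability can be computed. Let $n=M=Q\ge2$, and let the $\boldsymbol h_i$ be the standard basis vectors. Then $v^*_{\rm JABF}=M$, the matrix $\boldsymbol W^*=\boldsymbol I_M$ is optimal, and $\|\hat{\boldsymbol w}\|^2=1/\min_ip_i$, where $p_i=|\xi_i|^2/\|\boldsymbol\xi\|^2$.

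The vector $\boldsymbol p$ is uniform on the probability simplex. For $0\le x\le1/M$, the region $\min_ip_i\ge x$ is a copy of that simplex scaled by $1-Mx$. Taking $x=1/(\alpha M^2)$ gives

$$\Pr\big(\|\hat{\boldsymbol w}\|^2>\alpha M\,v^*_{\rm JABF}\big)=1-\Big(1-\frac1{\alpha M}\Big)^{M-1}\ \longrightarrow\ 1-e^{-1/\alpha}\qquad(M\to\infty).$$

For $\alpha=8$, the success probability tends to $e^{-1/8}\approx0.882$, against the guaranteed $0.875$. Moreover, $\alpha(1-e^{-1/\alpha})\to1$ as $\alpha\to\infty$. Hence the bound $1/\alpha$ in Theorem 2 cannot be replaced by $C/\alpha$ for any absolute constant $C<1$.
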